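# Asymptotically exact RLT-type bounds for k-section problems on rank 3 graphs over large fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The reformulation-linearization technique (RLT) with semidefinite constraints gives a hierarchy of bounds for the minimum and maximum $k$-section of a graph. We show that, for fixed $k$, the first level is asymptotically exact on all primitive rank 3 graphs defined over fields of growing order. Its error is negligible even compared with the deviation from a random $k$-section. In particular, for prime powers $q\equiv1\pmod 4$ and $2\le k=o(\log q)$, the minimum and maximum $k$-sections of the Paley graph of order $q$ have $\frac14(1-\frac1k)(q^2\mp(1+o(1))q^{3/2})$ edges. We also determine the second-order term of the quadratic assignment problem whose data are a cyclotomic graph of fixed index and a blow-up of a fixed symmetric matrix from a commutative centralizer ring.

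**Keywords:** reformulation-linearization technique, semidefinite programming, graph partitioning, quadratic assignment problem, Paley graph, rank 3 graph.

**AMS subject classification:** 90C22, 90C27, 05E30

## 1 Introduction

De Klerk, E.-Nagy, Sotirov and Truetsch [16] used symmetry to make the second RLT level with semidefinite constraints computable for certain quadratic assignment problems (QAPs). Their main application was the $k$-section problem on strongly regular graphs. There the first level is the Karisch–Rendl bound [15], which has a closed form [16, 17]. They improved on it for several instances on the Higman–Sims and Cameron graphs. This raises two questions: what are the true optima on large graphs of this kind, and how much can the higher levels gain?

In this paper we answer both questions asymptotically for rank 3 graphs over large fields. A rank 3 graph is one whose automorphism group is transitive on vertices, on ordered adjacent pairs and on ordered non-adjacent pairs. Let such a graph be primitive, with $n$ vertices, valency $\kappa$ and restricted eigenvalues $\theta_+>\theta_-$. We prove that, for fixed $k$ and field order tending to infinity, its minimum and maximum $k$-sections have

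$$\tfrac12(\kappa-\theta_\pm)\,n\left(1-\tfrac1k\right)+o\big(n(|\theta_\pm|+1)\big)$$

edges (Theorem 13). The main term is the classical eigenvalue bound [10], so no level of the hierarchy can improve on that bound at this scale. The triangular graphs and the families over bounded fields are excluded, and the statement is false for the former.

Equality in the eigenvalue bound requires special structure, such as a spread or Hoffman coloring [1, 14], or a partition into tight sets or $m$-ovoids [3, 4]. Paley graphs of square order have spreads and Hoffman colorings, which come from a subfield. The difficult case is a Paley graph of prime order $p$, which has no such geometry. For $k=2$, hyperplane rounding [11] recovers a fraction $2/\pi$ of the excess over a random cut that the eigenvalue bound allows. On random regular graphs of large degree the true fraction is about $0.763$ [9]. We show that on Paley graphs it tends to $1$. For example, the isoperimetric constant was located between $(p-\sqrt p)/4$ and $(p-1)/4$ in [8], and our result shows that it is $(p-\sqrt p)/4+o(\sqrt p)$.

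The idea is to partition $\mathbb F_q$ into Bohr sets whose Fourier mass lies mostly on a bounded number of pairwise non-proportional linear forms in the generating frequencies. Weil's bound then allows us to place all of these forms in one eigenspace. This use of Weil's bound goes back to [6, 12]. Our results are purely asymptotic, and for Paley graphs the proved rate of convergence is very slow.

### Scope and organization of this paper

Section 2 describes the relaxations and the gap that we study. Section 3 reduces the construction of $k$-sections to that of partitions with small cells. Section 4 treats cyclotomic graphs, for both $k$-section and the QAP. Section 5 treats the remaining rank 3 graphs.

## 2 RLT bounds for the k-section problem

Throughout, $\Gamma$ is a $\kappa$-regular graph on $n$ vertices that is neither complete nor edgeless, and $A$ is its adjacency matrix. We write $e$ and $J$ for the all-ones vector and matrix, and set $A_0=A-\frac\kappa nJ$. Let $\theta_+\ge0$ and $\theta_-\le-1$ be the extreme eigenvalues of $A$ on $e^\perp$. Define

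$$\Delta=\theta_+-\theta_-\le n,\qquad \beta_\pm=|\theta_\pm|+1,\qquad L_\pm=\pm\left(\theta_\pm\left(I-\tfrac1nJ\right)-A_0\right).$$

The matrices $L_\pm$ are positive semidefinite. They annihilate $e$, have norm $\Delta$, and have diagonal entries at most $\beta_\pm$. We omit the sign when an argument applies to both.

A *$k$-section* is a partition of the vertices into classes whose sizes $n_1,\dots,n_k$ differ by at most one, where $2\le k\le n$. We do not require $k$ to divide $n$. Its value is the number of edges between different classes. Put

$$w=n-\frac1n\sum_cn_c^2=n\left(1-\frac1k\right)-O\left(\frac kn\right).$$

The *defect* of a family $\mathcal P$ of vertex sets is

$$\operatorname{def}_\pm(\mathcal P)=\sum_{P\in\mathcal P}1_P^{\mathsf T}L_\pm1_P .$$

Expanding this expression shows that the value of a $k$-section $\mathcal V$ equals

$$\tfrac12(\kappa-\theta_+)w+\tfrac12\operatorname{def}_+(\mathcal V)=\tfrac12(\kappa-\theta_-)w-\tfrac12\operatorname{def}_-(\mathcal V).\tag{1}$$

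The QAP formulation optimizes $\frac12\operatorname{trace}(AP^{\mathsf T}BP)$ over permutation matrices $P$, where $B$ is the adjacency matrix of $K_{n_1,\dots,n_k}$. The first RLT level with semidefinite constraints [16, 20] optimizes $\frac12\langle A\otimes B,Y\rangle$ subject to

$$Y\succeq0,\quad Y\ge0,\quad Y_{ia,ia}=x_{ia},\quad \sum_iY_{ia,jb}=\sum_aY_{ia,jb}=x_{jb},\quad x\text{ doubly stochastic}.\tag{2}$$

Higher levels impose further valid constraints.

**Lemma 1.** *If $Y$ satisfies (2), then $\langle A\otimes B,Y\rangle=\frac\kappa n\langle J,B\rangle+\langle A_0\otimes B,Y\rangle$ for every $B$, and $\langle A_0\otimes J,Y\rangle=0$. Moreover, for $M\succeq0$,*

$$\theta_-\left(\operatorname{trace}M-\tfrac1n\langle J,M\rangle\right)\le\langle A_0\otimes M,Y\rangle\le\theta_+\left(\operatorname{trace}M-\tfrac1n\langle J,M\rangle\right).$$

*Proof.* The constraints imply $Y_{ia,ib}=0$ for $a\ne b$. Hence, for every $M$, we have $\langle I\otimes M,Y\rangle=\operatorname{trace}M$ and $\langle J\otimes M,Y\rangle=\langle M\otimes J,Y\rangle=\langle J,M\rangle$. This gives the equalities. The inequalities follow from $\langle L_\pm\otimes M,Y\rangle\ge0$. ∎

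Apply the lemma to $M=J-B$, where $B$ is the adjacency matrix of $K_{n_1,\dots,n_k}$. It follows that the bound at every level lies between the optimum and the eigenvalue bound $\frac12(\kappa-\theta_\pm)w$.

**Definition 2.** *The relative gaps of $\Gamma$ are*

$$\varepsilon_\pm(\Gamma,k)=\frac1{n\beta_\pm}\min\{\operatorname{def}_\pm(\mathcal V):\mathcal V\text{ is a }k\text{-section}\}.$$

By (1), the error at every level is at most $\frac12n\beta_+\varepsilon_+$ for minimization and $\frac12n\beta_-\varepsilon_-$ for maximization. A random $k$-section has mean value $\frac12(\kappa+\frac\kappa{n-1})w$. When $|\theta_\pm|\ge2$, this differs from the eigenvalue bound by an amount of order $n\beta_\pm$.

## 3 From fine partitions to k-sections

We first show that class sizes may be corrected cheaply.

**Lemma 3.** *Let $\mathcal V=(V_1,\dots,V_k)$ be a partition, with empty classes allowed, and let $\mu=\frac12\sum_c\big||V_c|-n_c\big|$. Then some $k$-section has defect at most $2\operatorname{def}(\mathcal V)+4\beta\mu$.*

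*Proof.* Choose nonnegative integers $t_{ab}$ with row sums $|V_a|$, column sums $n_b$, and $t_{aa}=\min\{|V_a|,n_a\}$. Independently for each $a$, split $V_a$ uniformly at random into sets $R_{ab}$ of sizes $t_{ab}$. The sets $V'_b=\bigcup_aR_{ab}$ form a $k$-section.

Put $T_{ab}=t_{ab}/|V_a|$, with $0/0=0$. Then $\mathbb E\,1_{V_b'}=\sum_aT_{ab}1_{V_a}$. The row sums of $T$ are at most 1. If $a\ne b$ and $t_{ab}>0$, then $|V_a|\ge n_a+1\ge n_b$, so the column sums are at most 2. By Cauchy–Schwarz, the means contribute at most $2\operatorname{def}(\mathcal V)$ to the expected defect.

The covariance matrix of $1_{R_{ab}}$ is at most $2T_{ab}(1-T_{ab})\operatorname{Diag}(1_{V_a})$ in the semidefinite order. Since $\sum_bT_{ab}(1-T_{ab})\le2(1-T_{aa})$, the covariances contribute at most $4\beta\sum_a(|V_a|-t_{aa})=4\beta\mu$. ∎

For a partition $\mathcal P$ of the vertices, write $\sigma(\mathcal P)=n^{-2}\sum_{P\in\mathcal P}|P|^2$.

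**Lemma 4.** *Every partition $\mathcal P$ satisfies*

$$\varepsilon(\Gamma,k)\le\frac{2\operatorname{def}(\mathcal P)}{n\beta}+4\sqrt{k\sigma(\mathcal P)}.$$

*Proof.* Assign the cells independently and uniformly to $k$ classes. Since $Le=0$, the expected defect is $(1-\frac1k)\operatorname{def}(\mathcal P)$. Each class size has mean $n/k$ and variance at most $n^2\sigma/k$. Thus $\mathbb E\mu\le\frac12(n\sqrt{k\sigma}+k)\le n\sqrt{k\sigma}$, because $n^2\sigma\ge n\ge k$. Now apply Lemma 3. ∎

For strongly regular graphs, it suffices to compare the defect with $n\Delta$, which may be much larger than $n\beta$. The proof uses a basic solution of a linear program, in the manner of [5].

**Lemma 5.** *Let $\Gamma$ be strongly regular. If some partition has $\operatorname{def}(\mathcal P)\le\eta n\Delta$ and $\sigma(\mathcal P)\le\eta$, then $\varepsilon(\Gamma,k)\le9\sqrt{k\eta}$.*

*Proof.* The only nonzero eigenvalue of $L$ is $\Delta$, so its rank $g$ is at most $n\beta/\Delta$. Consider the polytope

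$$\{X\in\mathbb R^{n\times k}_{\ge0}:\ Xe=e,\ X^{\mathsf T}e=(n_1,\dots,n_k)^{\mathsf T},\ LX=0\}.$$

It contains the matrix with entries $X_{ic}=n_c/n$. A vertex of it has at most $n+k(g+1)$ positive entries, and therefore at most $k(g+1)$ fractional rows.

Round these rows independently, using their entries as probabilities. The resulting partition has expected defect at most $k(g+1)\beta$, and $\mu\le k(g+1)$. Lemma 3 gives

$$\varepsilon\le 6k(g+1)/n\le12k\beta/\Delta.$$

This proves the claim if $\Delta/\beta\ge\sqrt{6k/\eta}$. Otherwise Lemma 4 gives $\varepsilon\le(2\sqrt6+4)\sqrt{k\eta}$. ∎

## 4 Cyclotomic graphs

Let $q$ be a power of a prime $p$. Let $C$ be a subgroup of index $N\ge2$ in $\mathbb F_q^*$ that contains $-1$. A *cyclotomic graph of index $N$* is a Cayley graph on $\mathbb F_q$ whose connection set is a nonempty proper union of cosets of $C$. Paley graphs are the case $N=2$.

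Put $\omega=\exp(2\pi i/p)$. The characters $\psi_z(x)=\omega^{\operatorname{Tr}(zx)}$ are eigenvectors of $A$, and for $z\ne0$ the eigenvalue depends only on the coset $zC$. Hence $\Delta$ is an eigenvalue of $L$ with multiplicity at least $(q-1)/N$. Taking traces gives

$$\Delta\le2N\beta.\tag{3}$$

### 4.1 Transfer from $\mathbb F_p^D$

Let $F(y)=\sum_m\hat F(m)\omega^{\langle m,y\rangle}$ be a function on $\mathbb F_p^D$, and fix $a\in\mathbb F_q^D$. For a uniformly random $u\in\mathbb F_p^D$, define

$$f(x)=F\big(u+(\operatorname{Tr}(a_1x),\dots,\operatorname{Tr}(a_Dx))\big).\tag{4}$$

Then $f=\sum_m\hat F(m)\omega^{\langle m,u\rangle}\psi_{\langle m,a\rangle}$, where $\langle m,a\rangle=\sum_im_ia_i$. Suppose that $M\psi_z=\lambda_M(z)\psi_z$ for all $z$. Averaging over $u$ removes all cross terms, so

$$\mathbb E_u\,f^*Mf=q\sum_m|\hat F(m)|^2\lambda_M(\langle m,a\rangle).\tag{5}$$

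Call $\mathcal M\subseteq\mathbb F_p^D\setminus\{0\}$ *admissible* if $\mathcal M=-\mathcal M$ and any two proportional elements of $\mathcal M$ agree up to sign.

**Lemma 6.** *Let $q$ exceed an absolute constant, and let $\mathcal M$ be admissible with $N^{|\mathcal M|}\le q^{1/4}$. For each $m\in\mathcal M$ prescribe a coset $C_m=C_{-m}$ of $C$. Then at least a fraction $q^{-1/4}/4$ of all $a\in\mathbb F_q^D$ satisfy $\langle m,a\rangle\in C_m$ for every $m\in\mathcal M$.*

*Proof.* Keep one vector from each pair $\pm m$. This leaves $h\le\frac14\log_2q$ linear forms, which are pairwise non-proportional over $\mathbb F_q$.

Choose $b,v\in\mathbb F_q^D$ independently and uniformly. With probability at least $1-h^2/q\ge\frac12$, all $\langle m,v\rangle$ are nonzero and the elements $y_m=-\langle m,b\rangle/\langle m,v\rangle$ are distinct. In that case the conditions on $a=b+yv$ prescribe the coset of each $y-y_m$.

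Expand the indicators of these cosets in powers of a multiplicative character $\chi$ of order $N$. Weil's bound [18, Theorem 5.41] states that $|\sum_y\chi(g(y))|\le(d-1)\sqrt q$ whenever $g$ is monic, has $d$ distinct roots and is not an $N$th power. The number of suitable $y$ is therefore at least

$$(q-h)N^{-h}-(h-1)\sqrt q-h\ge\tfrac12q^{3/4}.$$

For uniform $y$, the vector $b+yv$ is uniform, and the result follows. ∎

We will also need the spectra of interval partitions. For $1\le\ell\le p$, split $\mathbb F_p$ into $\ell$ intervals whose lengths differ by at most one. Let

$$\nu_\ell(m)=\sum_{\text{intervals }T}|\hat1_T(m)|^2,$$

which is a probability measure by Parseval's identity. Represent $m$ by an integer with $|m|\le p/2$. Summing a geometric series gives $|\hat1_T(m)|\le1/(2|m|)$ for $m\ne0$. Thus, for $m\neq0$ and positive integers $R$,

$$\nu_\ell(m)\le\frac\ell{4m^2},\qquad \nu_\ell(|m|>R)\le\frac\ell{2R}.\tag{6}$$

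For $\ell=2$ and odd $p$ we have $|\hat1_T(1)|=1/(2p\sin\frac\pi{2p})\ge1/\pi$. Consequently

$$\tfrac12\le\nu_2(0)\le\tfrac59,\qquad\nu_2(|m|=1)>0.4,\qquad\nu_2(|m|\ge2)<0.1,\tag{7}$$

and these bounds also hold for $p=2$.

Call a vector *reduced* if more than half of its nonzero coordinates are $\pm1$. A reduced vector is nonzero. If $m$ and $tm$ are both reduced, then some coordinate is $\pm1$ in both, so $t=\pm1$.

### 4.2 Results for k-section

**Theorem 7.** *There are absolute constants $c_0,c_1>0$ such that every cyclotomic graph of index $N$ on $\mathbb F_q$ satisfies*

$$\varepsilon_\pm(\Gamma,k)\le c_1N\left(\frac{k\log N}{\log q}\right)^{c_0}.$$

*Proof.* Put $\xi=\log q/(k\log N)$. By (3) we always have $\varepsilon\le2N$, so we may assume that $\xi$ is large. Let $r$ be the largest integer with $24\cdot2^{16r}\le\xi$.

Set $j=\lfloor\log_pk\rfloor$ and $\ell=\lceil k/p^j\rceil$, so that $\ell\le p$ and $k\le p^j\ell\le2k$. Let $D=r+j+1$, and partition $\mathbb F_p^D$ into boxes as follows. Split each of the first $r$ coordinates into two intervals, each of the next $j$ into points, and the last into $\ell$ intervals. Then

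$$\nu:=\sum_{\text{boxes }Q}|\hat1_Q|^2=\nu_2^{\otimes r}\otimes\nu_p^{\otimes j}\otimes\nu_\ell,\qquad\nu(0)\le\frac2k\left(\frac59\right)^r.$$

Let $\mathcal M$ consist of the vectors $m$ such that

1. $(m_1,\dots,m_r)$ is reduced;
2. $\prod_{i\le r}(1+|m_i|)\le100^r$;
3. $|m_D|\le2^r\ell$.

The first condition makes $\mathcal M$ admissible.

We next bound the mass outside $\mathcal M$. The first condition holds if more than $r/4$ of the first $r$ coordinates are $\pm1$ and fewer than $r/4$ have absolute value at least 2. By (7) and Hoeffding's inequality, it fails with probability at most $2\exp(-r/25)$. By (6), the $\nu_2$-mean of $(1+|m|)^{1/2}$ is at most $1+\sqrt2\,\zeta(3/2)<5$. Markov's inequality then shows that the second condition fails with probability at most $2^{-r}$. The same bound holds for the third, by (6). Hence

$$\nu(\mathcal M)\ge1-4\exp(-r/25).$$

The number of vectors $(m_1,\dots,m_r)$ satisfying the second condition is at most

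$$100^{2r}\Big(\sum_{m\in\mathbb Z}(1+|m|)^{-2}\Big)^r\le2^{15r}.$$

Thus $|\mathcal M|\le2^{15r}p^j(2^{r+1}\ell+1)\le6\cdot2^{16r}k$, and so $N^{|\mathcal M|}\le q^{1/4}$.

Apply Lemma 6 with every $C_m$ equal to a coset on which $\lambda_L$ vanishes. The mean of $\nu\{m\ne0:\langle m,a\rangle=0\}$ over all $a$ is at most $1/q$. We may therefore choose one of the vectors $a$ from the lemma for which this mass is at most $4q^{-3/4}$.

Pull the boxes back as in (4), to obtain a random partition $\mathcal P$ of $\mathbb F_q$. Using (5) with $M=L$ and with $M=J$ gives

$$\mathbb E\operatorname{def}(\mathcal P)\le4\exp(-r/25)\,q\Delta,\qquad k\,\mathbb E\,\sigma(\mathcal P)\le2(5/9)^r+4kq^{-3/4}.$$

The theorem follows from Lemma 4, Jensen's inequality, (3) and the choice of $r$. ∎

For the Paley graph, $\kappa-\theta_\pm=(q\mp\sqrt q)/2$. Together with (1), this gives the following.

**Corollary 8.** *Let $q\equiv1\pmod4$ be a prime power and let $2\le k\le\log q$. The minimum and maximum $k$-sections of the Paley graph of order $q$ have values*

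$$\frac14\left(1-\frac1k\right)\left(q^2\mp q^{3/2}\right)+O\!\left(q^{3/2}\left(\frac k{\log q}\right)^{c_0}\right).$$

*The same formulas hold for the corresponding semidefinite RLT bounds at every level.*

### 4.3 Results for the QAP

Lemma 6 allows different frequencies to be sent to different eigenspaces. We use this to treat matrices $B$ whose nontrivial eigenvalues have both signs.

Fix a transitive group $H\le\mathcal S_k$ with commutative centralizer ring, and a real symmetric matrix $B_0$ in that ring. Examples are symmetric circulants and distance matrices of distance-transitive graphs. Write

$$B_0=bJ+B^+-B^-,\qquad B^\pm\succeq0,\quad B^+B^-=0,\quad B^\pm e=0.$$

Let $Z$ be the $q\times k$ incidence matrix of a $k$-section, and put $B=ZB_0Z^{\mathsf T}$.

**Theorem 9.** *Fix $N$, $H$ and $B_0$. For cyclotomic graphs of index $N$ on $\mathbb F_q$, as $q\to\infty$,*

$$\max_P\operatorname{trace}(AP^{\mathsf T}BP)=\frac\kappa q\langle J,B\rangle+\frac qk\left(\theta_+\operatorname{trace}B^+-\theta_-\operatorname{trace}B^-\right)+o(q\Delta).\tag{8}$$

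*The same formula holds for the semidefinite RLT bound at every level.*

The main terms are those of the projected eigenvalue bound [13]. Minimization is covered by replacing $B_0$ with $-B_0$.

*Proof.* The matrices $B^\pm$ commute with $H$ and so have constant diagonals. Lemma 1, applied to $ZB^\pm Z^{\mathsf T}$, shows that the main terms of (8) bound the first level from above. For the lower bound, note that a $k$-section with the prescribed sizes and incidence matrix $X$ has objective value $\frac\kappa q\langle J,B\rangle+\operatorname{trace}(B_0X^{\mathsf T}A_0X)$.

Identify $H$ with its group of permutation matrices. By commutativity, $\mathbb C^k$ is a sum of inequivalent irreducible modules $W_\rho$. Denote their dimensions by $d_\rho$, their characters by $\chi_\rho$, and the orthogonal projections onto them by $\Pi_\rho$. The matrix $B_0$ acts on $W_\rho$ as a real scalar $b_\rho=b_{\bar\rho}$. Put $\varphi_\rho=\operatorname{Re}\chi_\rho/d_\rho$. By linear independence of characters, $\varphi_\rho$ determines $\rho$ up to complex conjugation.

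Take $D=r|H|$ coordinates. Label coordinate $i$ by $h_i\in H$, using each element $r$ times. Let $T$ be one of the two intervals defining $\nu_2$, and let $\gamma_1,\dots,\gamma_D$ be independent uniform elements of $H$. Define

$$F(y)=h_1^{1_T(y_1)}\gamma_1\cdots h_D^{1_T(y_D)}\gamma_D\,e_1 .$$

Its values are standard unit vectors of $\mathbb R^k$, and

$$\hat F(m)=K_1(m_1)\gamma_1\cdots K_D(m_D)\gamma_D\,e_1,\qquad K_i(t)=\delta_{t,0}I+\hat1_T(t)(h_i-I).$$

For $v\in W_\rho$, Schur's lemma gives $\mathbb E_\gamma\|K\gamma v\|^2=\|K\Pi_\rho\|_F^2\|v\|^2/d_\rho$. Also $\|\Pi_\rho e_1\|^2=d_\rho/k$. It follows that

$$\mathbb E\|\Pi_\rho\hat F(m)\|^2=\frac{d_\rho}k\,\mu_\rho(m),$$

where $\mu_\rho$ is a product probability measure. Its $i$th factor assigns mass $(1-\varphi_\rho(h_i))\nu_2(t)$ to each $t\ne0$. For the trivial module, $\mu_\rho$ is concentrated at $0$.

Put $\tau=1-\nu_2(0)\ge4/9$. Let $\delta>0$ be less than half of the smallest uniform distance between distinct functions $\varphi_\rho$. For nontrivial $\rho$, let $\mathcal M_\rho$ consist of the reduced vectors $m$ with all $|m_i|\le R$ and

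$$\left|\frac{\#\{i:h_i=h,\ m_i\ne0\}}{r\tau}-(1-\varphi_\rho(h))\right|<\delta\qquad(h\in H).$$

By (7), a nonzero coordinate is $\pm1$ with conditional probability at least $0.8$. Given $\eta>0$, Chebyshev's inequality and (6) therefore let us choose $r$ and then $R$, independently of $p$, so that $\mu_\rho(\mathcal M_\rho)\ge1-\eta$ for all nontrivial $\rho$.

Sets $\mathcal M_\rho$ with different values of $b_\rho$ are disjoint. Their union is admissible and has bounded size. For large $q$, Lemma 6 thus gives a vector $a$ such that, for $m\in\mathcal M_\rho$, the element $\langle m,a\rangle$ is nonzero and

$$\lambda_A(\langle m,a\rangle)=\begin{cases}\theta_+&\text{if }b_\rho\ge0,\\ \theta_-&\text{if }b_\rho<0.\end{cases}$$

Let $X$ be the matrix whose rows are given by (4). Applying (5) to the coordinates of each $\Pi_\rho F$, with $M=A_0$ and with $M=J$, we obtain

$$\mathbb E\operatorname{trace}(B_0X^{\mathsf T}A_0X)=\frac qk\left(\theta_+\operatorname{trace}B^+-\theta_-\operatorname{trace}B^-\right)+O(\eta q\Delta),$$

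$$\mathbb E\left\|\tfrac1qX^{\mathsf T}e-\tfrac1ke\right\|^2\le\eta.$$

The class sizes can therefore be corrected by moving $O(\sqrt\eta\,q+1)$ vertices in expectation. Since $\|A_0\|\le\Delta$, moving $t$ vertices changes the trace by $O(\Delta\sqrt{qt})$. The expected loss is $O(\eta^{1/4}q\Delta)+o(q\Delta)$, and $\eta$ was arbitrary. ∎

## 5 Rank 3 graphs

We use the classification below only to describe the scope of our result. Definitions and parameters of these graphs may be found in [7].

**Theorem 10** (see [7, Chapter 11] and [19])**.** *Up to complementation and finitely many exceptions, every primitive rank 3 graph is one of the following:*

- *(a) a triangular graph, or a graph on nonsingular points or hyperplanes of a classical space over a field of bounded order;*
- *(b) a $q\times q$ lattice graph;*
- *(c) a Paley, Peisert or Van Lint–Schrijver graph on $\mathbb F_q$;*
- *(d) a bilinear forms, affine polar, alternating forms, affine half spin or Suzuki–Tits ovoid graph over $\mathbb F_q$;*
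- *(e) the Grassmann graph of lines of a projective space over $\mathbb F_q$, or one of the graphs $D_{5,5}(q)$ and $E_{6,1}(q)$;*
- *(f) the collinearity graph of a classical polar space of rank at least 2, or of the dual of a classical generalized quadrangle, with $q+1$ points on each line.*

All implied constants in this section are absolute. In particular, they do not depend on the dimension.

### 5.1 Graphs with a large affine part

A *cone graph over $\mathbb F_q$* is a Cayley graph on $\mathbb F_q^d$, $d\ge1$, whose connection set is invariant under multiplication by $\mathbb F_q^*$.

**Lemma 11.** *Let $\Gamma$ be strongly regular. Suppose that a set $U$ of $(1-\delta)n$ vertices, with $\delta\le1/4$, induces a cone graph over $\mathbb F_q$. Then $\varepsilon_\pm(\Gamma,k)\le9\sqrt{k(4\delta+2/q)}$.*

*Proof.* Let $E$ be the projection onto the $\theta$-eigenspace in $e^\perp$, and let $f$ be its rank. The matrices $E$ and $L$ are linear combinations of $I$, $A$ and $J$. Their principal submatrices $E[U]$ and $L[U]$ are therefore diagonalized by the characters of $\mathbb F_q^d$. Since $LE=EL=0$ and $E$ has constant diagonal,

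$$\operatorname{trace}(L[U]E[U])=\operatorname{trace}(L[U^c]E[U^c])\le\delta f\Delta.$$

We have $Ee=Le=0$. Hence the trivial character has eigenvalue at most $\delta/(1-\delta)\le1/3$ for $E[U]$, and at most $\delta\Delta/(1-\delta)$ for $L[U]$. The other eigenvalues of $E[U]$ sum to at least $3f/4-1/3\ge f/3$. Thus some nontrivial character $x\mapsto\psi_1(\phi(x))$, with $\phi$ a linear form, has eigenvalue at most $3\delta\Delta$ for $L[U]$. By scalar invariance, so does $\psi_z\circ\phi$ for every $z\ne0$.

Partition $U$ into the $q$ level sets of $\phi$, and $U^c$ into singletons. This partition has defect at most $4\delta n\Delta$ and $\sigma\le2/q$. Apply Lemma 5. ∎

The graphs in (d) are cone graphs, so the lemma applies to them with $\delta=0$. It applies with $\delta=O(1/q)$ in the following cases.

- In a Grassmann graph of lines, the lines skew to a fixed subspace of codimension 2 correspond to matrices with two rows. Two of them are adjacent when their difference has rank one.
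- In an orthogonal polar space with form $x_0x_\infty+Q(v)$, the points $(1,v,-Q(v))$ are those not collinear with a fixed point. Two of them are collinear when $Q(v-v')=0$.
- The graphs $D_{5,5}(q)$ and $E_{6,1}(q)$ have $q^{10}(1+O(1/q))$ and $q^{16}(1+O(1/q))$ vertices. The abelian unipotent radicals $\mathbb F_q^{10}$ and $\mathbb F_q^{16}$ act regularly on their open Bruhat cells. A torus of the adjoint group acts on each radical by scalars, so these cells induce cone graphs.

### 5.2 Polar spaces

A space in (f) of rank $d$ has parameters

$$n=\frac{q^d-1}{q-1}(tq^{d-1}+1),\qquad\kappa=q\,\frac{q^{d-1}-1}{q-1}(tq^{d-2}+1),$$

$$\theta_+=q^{d-1}-1,\qquad\theta_-=-tq^{d-2}-1,$$

where $t\in\{1,q^{1/2},q^{2/3},q,q^{3/2},q^2\}$. In particular, $n\ge tq^{2d-2}$ and $\kappa\le2n/q$.

**Lemma 12.** *The graphs in (f) satisfy $\varepsilon_\pm(\Gamma,k)=O(\sqrt k\,q^{-1/6})$.*

*Proof.* We verify the hypothesis of Lemma 5 with $\eta=O(q^{-1/3})$, except where Lemma 11 applies.

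*The sign $+$.* Fix a maximal singular subspace $M$, so that $|M|\le n/q$. Each point outside $M$ lies in a unique maximal singular subspace that meets $M$ in a hyperplane. This partitions the points outside $M$ into cliques $P$ of size $q^{d-1}=\theta_++1$. Each has defect at most $\kappa|P|^2/n\le2\Delta|P|/q$. Adding $M$ as a cell gives $\eta=3/q$.

*The sign $-$, with $t\le q^{2/3}$.* Here $\beta_-\le3q^{-1/3}\Delta$, so the partition into singletons suffices.

*The sign $-$, with $t\ge q^{3/2}$.* Fix a line $\ell$. The indicator of the closed neighborhood $x^\perp$ is $(A+I)e_x$. The matrix $L_-$ is $\Delta$ times the projection onto the $\theta_+$-eigenspace. Therefore $x^\perp$ has defect at most

$$\Delta(\theta_++1)^2\le\Delta n/t.$$

Every point is collinear with one or all points of $\ell$. Hence $\ell^\perp$ and the $q+1$ sets $x^\perp\setminus\ell^\perp$, $x\in\ell$, form a partition with cells of size $O(n/q)$. The set $\ell^\perp$ is a cone with vertex $\ell$ over a polar space of rank $d-2$, so it has $O(n/q^2)$ points. The defect is at most

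$$\Delta|\ell^\perp|+2(q+1)\Delta\left(n/t+|\ell^\perp|\right)=O(q^{-1/2}n\Delta).$$

*The sign $-$, with $t=q$.* Orthogonal spaces are covered by Lemma 11. So are symplectic spaces with $q$ even, since they are isomorphic to parabolic quadrics. It remains to treat symplectic spaces with $q$ odd.

The quadrangle $W(3,q)$ then has a partition into $(q+1)/2$ sets, each meeting every line in two points [4]. Such a set $O$ has $2(q^2+1)$ points. Each point of $O$ is perpendicular to $q+2$ points of $O$, including itself. Substitution gives defect zero, which settles $d=2$.

For $j=d-2\ge1$, write the symplectic vector space as $V_1\perp V_2$, with dimensions $2j$ and $4$. Choose a spread of $V_1$ consisting of totally isotropic $j$-spaces. For $S$ in this spread and $O$ in the above partition of the points of $V_2$, take the cell

$$P=\{\langle x_1+x_2\rangle:\ 0\ne x_1\in S,\ \langle x_2\rangle\in O\}.$$

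It has $2(q^j-1)(q^2+1)$ points and induces a regular graph of valency $(q^j-1)(q+2)-1$. Since $\kappa/n\ge q^{-1}-q^{1-2d}$, we have $\kappa|P|/n\ge2q(q^j-1)-1$. Consequently

$$\frac{1_P^{\mathsf T}L_-1_P}{|P|}\le(q^j-1)(q+2)-2q(q^j-1)+q^{j+1}+1\le3q^j\le\frac{2\Delta}q.$$

These cells have size $O(n/q)$ and cover all but $O(n/q^2)$ points. We take the remaining points as singletons. ∎

### 5.3 Asymptotic exactness

**Theorem 13.** *Fix $k\ge2$. Uniformly over the primitive rank 3 graphs in families (b)–(f) and their complements,*

$$\varepsilon_\pm(\Gamma,k)\to0\qquad\text{as }q\to\infty.$$

*Thus the minimum $k$-section (sign $+$), the maximum $k$-section (sign $-$), and their semidefinite RLT bounds at every level all equal*

$$\tfrac12(\kappa-\theta_\pm)\,n\left(1-\tfrac1k\right)+o\big(n(|\theta_\pm|+1)\big).$$

*Proof.* Complementation interchanges $L_+$ and $L_-$ and changes the corresponding $\beta$ by a factor of at most 2. We may therefore disregard complements.

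In (b), the rows have $\operatorname{def}_+=0$ and the broken diagonals have $\operatorname{def}_-=0$, so Lemma 4 applies. Families (d) and (e) are covered by Lemma 11, and (f) by Lemma 12.

Paley and Peisert graphs are cyclotomic of index 2 and 4, so Theorem 7 applies. The connection set of a Van Lint–Schrijver graph is the subgroup $C$ of odd prime index $N$, where $p$ has order $N-1$ modulo $N$ and $q$ is a power of $p^{N-1}$. Put $q'=p^{(N-1)/2}$. Then $N$ does not divide $q'-1$, so $\mathbb F_{q'}^*\subseteq C$ and the graph is a cone graph over $\mathbb F_{q'}$. Lemma 11 makes the gaps arbitrarily small for all sufficiently large $N$. Theorem 7 handles the finitely many remaining indices.

The last assertion follows from (1) and Lemma 1. ∎

Family (a) cannot be included in Theorem 13. A bisection of the triangular graph $T(m)$ splits $K_m$ into two graphs of density $\frac12+o(1)$. Each has at most $(2^{-5/2}+o(1))m^3$ pairs of adjacent edges [2]. Thus at most $(2^{-3/2}+o(1))m^3$ edges of $T(m)$ are uncut, whereas the eigenvalue bound allows $(\frac38+o(1))m^3$. We do not settle the families of growing dimension over a fixed field, or whether Theorem 9 holds for every symmetric $B_0$ with constant row sums.

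## References

[1] A. Abiad, B. De Bruyn and T. van Veluw. Hoffman colorability of (strongly) regular graphs. arXiv:2508.18793, 2025.

[2] R. Ahlswede and G.O.H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Math. Acad. Sci. Hungar.*, 32, 97–120, 1978.

[3] J. Bamberg, S. Kelly, M. Law and T. Penttila. Tight sets and $m$-ovoids of finite polar spaces. *J. Combin. Theory Ser. A*, 114, 1293–1314, 2007.

[4] J. Bamberg, M. Law and T. Penttila. Tight sets and $m$-ovoids of generalised quadrangles. *Combinatorica*, 29, 1–17, 2009.

[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1–8, 1981.

[6] B. Bollobás and A. Thomason. Graphs which contain all small graphs. *European J. Combin.*, 2, 13–15, 1981.

[7] A.E. Brouwer and H. Van Maldeghem. *Strongly Regular Graphs.* Cambridge University Press, 2022.

[8] K. Cramer, M. Krebs, N. Shabazi, A. Shaheen and E. Voskanian. The isoperimetric and Kazhdan constants associated to a Paley graph. *Involve*, 9, 293–306, 2016.

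[9] A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.*, 45, 1190–1217, 2017.

[10] W.E. Donath and A.J. Hoffman. Lower bounds for the partitioning of graphs. *IBM J. Res. Develop.*, 17, 420–425, 1973.

[11] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42, 1115–1145, 1995.

[12] R.L. Graham and J.H. Spencer. A constructive solution to a tournament problem. *Canad. Math. Bull.*, 14, 45–48, 1971.

[13] S.W. Hadley, F. Rendl and H. Wolkowicz. A new lower bound via projection for the quadratic assignment problem. *Math. Oper. Res.*, 17, 727–739, 1992.

[14] W.H. Haemers and V.D. Tonchev. Spreads in strongly regular graphs. *Des. Codes Cryptogr.*, 8, 145–157, 1996.

[15] S.E. Karisch and F. Rendl. Semidefinite programming and graph equipartition. In *Topics in Semidefinite and Interior-Point Methods*, P.M. Pardalos and H. Wolkowicz (eds.), 1998.

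[16] E. de Klerk, M. E.-Nagy, R. Sotirov and U. Truetsch. Symmetry in RLT-type relaxations for the quadratic assignment and standard quadratic optimization problems. *European J. Oper. Res.*, 233, 488–499, 2014.

[17] E. de Klerk, D.V. Pasechnik, R. Sotirov and C. Dobre. On semidefinite programming relaxations of maximum $k$-section. *Math. Program.*, 136, 253–278, 2012.

[18] R. Lidl and H. Niederreiter. *Finite Fields*, second edition. Cambridge University Press, 1997.

[19] M. Muzychuk. A classification of one dimensional affine rank three graphs. *Discrete Math.*, 344, 2021.

[20] J. Povh and F. Rendl. Copositive and semidefinite relaxations of the quadratic assignment problem. *Discrete Optim.*, 6, 231–241, 2009.
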